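\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Persuasion Platforms Beyond Binary Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arieli, Madmon and Tennenholtz study a platform that decides what a persuading seller learns about its users. When the seller can only say ``buy'' or ``do not buy'', the platform can give the users all the surplus that an uninformed seller fails to capture. We ask what fraction of this benchmark is attainable when the seller has $m+1$ messages. Our main setting is their quality-threshold model, with users who do not buy unless persuaded. If user types have an almost everywhere continuous density, the fraction is $(4+o(1))\ln m/m$, whatever the density. Moreover, asymptotically user-optimal policies must concede to the seller, in the limit, at least $3-4\ln2\approx23\%$ of the value of the user data, and this constant is sharp. For finite type sets of bounded spread, we determine when the benchmark is attainable at every prior, and show that the worst-case fraction lies between $1/(m+1)$ and $11/m$. In their model with several good states, six messages can make the fraction arbitrarily small, with only ten states and five types.
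\end{abstract}

\section{Introduction}

\paragraph{Persuasion platforms} A seller (the sender) knows the quality of her product, and a platform knows the tastes of each user. The platform commits to what it tells the sender about the user. The sender then commits to what she tells the user about the product. \cite{amt} introduced this model and reduced its one-shot version to the market segmentation problem of \cite{bbm}. Their conclusion is that the platform can disclose data so that the sender gains nothing from it, while the users receive all the remaining surplus. We call this user utility the \emph{benchmark}. They extend the conclusion from two states to two richer environments. In one, quality is continuous and each user has a quality threshold. In the other, there are several good states and one bad state.

\paragraph{Graded recommendations} The sender in that model makes a binary recommendation. This is without loss of generality when she knows the user's type. But the platform protects users by keeping her uncertain, and an uncertain sender has a use for more messages. She might call the product ``good enough for professionals'', ``good enough for amateurs'', or ``not recommended'', and let users sort themselves. Grades thus substitute for the data that the platform withholds. How much protection can the platform offer against a sender with $m+1$ messages?

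\paragraph{Our contribution} We give three answers. In each, the benchmark is recomputed for the sender with $m+1$ messages, so the losses we find come on top of her direct gain from the larger language.

Our main result, Theorem \ref{thm:main}, concerns the threshold model, with users who do not buy at the prior and whose types have an almost everywhere continuous density. As $m\to\infty$, the optimal user utility is a $(4+o(1))\ln m/m$ fraction of the benchmark. The platform also cannot approach this optimum while holding the sender to her uninformed utility. Along asymptotically optimal policies, the possible limits of her share of the value of the data form exactly the interval $[3-4\ln2,1]$. Neither constant depends on the type density, the quality distribution or the product's cost.

Second, Theorem \ref{thm:finite} treats $n$ threshold types and every $m$, under the bound on the spread of types that the binary reduction uses. The benchmark is attainable at every prior if and only if $m=1$ or $n\le m+1$. A $1/(m+1)$ fraction of it is always attainable, and no guarantee better than $11/m$ is possible.

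Third, Theorem \ref{thm:states} shows that the model with several good states admits no such guarantee once $m\ge5$. With ten states and five types, the benchmark can stay bounded away from zero while every platform policy gives the users arbitrarily little.

\paragraph{Paper structure} Section \ref{sec:related} reviews earlier work. Section \ref{sec:graded} presents the model, reduces it to a pricing problem, and proves the two results on finitely many types. Section \ref{sec:large} states and proves the main theorem, and Section \ref{sec:discussion} lists open questions. The lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

We use the Bayesian persuasion framework of \cite{kg}. Both of our environments come from Section 3.4 of \cite{amt}, who treat the case $m=1$.

A threshold user acts on a quantile of his posterior. The attainable distributions of posterior quantiles were characterized by \cite{bd}, \cite{yz} and \cite{kw}. Their results imply that a sender with unlimited messages needs no information about the user. The strategy in our Proposition \ref{prop:reduction} is a finite version of the quantile matching experiment of \cite{kw}. Thus the cases $m=1$ and $m=\infty$ were understood, and our subject is the platform's problem between them.

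\cite{at} bound the value of an additional message to a sender. \cite{dkq} limit the number of segments in the model of \cite{bbm}, and \cite{jl} limit the number of price levels that a seller assigns to identified buyers. In our setting the segmentation is unrestricted, and is designed against an opponent whose language is limited.

The consumer-optimal outcome of \cite{bbm} is known to be unattainable when the seller screens with several products \citep{hs22}. \cite{hs23} show that generic inefficient markets still admit Pareto-improving segmentations, and \cite{bhw} characterize consumer-optimal segmentation under quality screening. These results concern buyers who choose from a menu. Our users accept or reject each message separately, which leads to a different pricing problem. An analogy between persuading heterogeneous receivers and bundling, which guides the example in Theorem \ref{thm:states}, was suggested by \cite{rs}.

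We borrow several tools. Lemma \ref{lem:approx} is a one-sided form of classical high-resolution quantization (see \citealp{gn}). Lemma \ref{lem:construct} uses equal-revenue tails as in \cite{bbm}, and certifies optimality by the Lagrangian bound for facility location of \cite{cfn}. The segments in Theorem \ref{thm:finite} generalize the two-type equal-revenue signals of \cite{bmsw}.

\section{Persuasion Platforms with Graded Recommendations}\label{sec:graded}

\subsection{The Model}

Quality $\omega\in[0,1]$ has a nonatomic distribution $\mu$. A user with threshold $\theta$, independent of $\omega$, gets $\mathbf 1_{\omega\ge\theta}-c$ from buying, where $c\in(0,1)$, and gets $0$ otherwise. He buys when indifferent. The sender's utility is the probability of a sale. We identify a user with his \emph{type}
\[
v=\mu(\omega\ge\theta)/c,
\]
and assume that $v\in(0,1)$. That is, every user may like the product, but none buys it without information. Types have prior $x^*$. For a measure $x$ on types, let $F_x(v)=x([v,1))$.

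A platform policy is a distribution $\sigma$ over posteriors $x$, with mean $x^*$. Its support may be infinite. At each posterior, the sender commits to a measurable map from qualities to distributions over $m+1$ messages, where $m\ge1$. The user knows this map, sees the message, and decides whether to buy.

An \emph{outcome} is a platform policy together with a measurable choice of a sender best response at each posterior. Let $U_m$ be the supremum of the average user utility over outcomes. Our upper bounds therefore hold however the sender breaks ties, and our constructions break them in the platform's favor, as in \cite{amt}.

We often describe a policy by unnormalized segments whose sum or integral is at most $x^*$. The types of the remaining users are then fully revealed.

\subsection{From Messages to Price Lists}

\begin{definition}
A price list $t$ consists of prices $0<t_1<\dots<t_k<1$, with $k\le m$. Put $t_0=0$ and $t_{k+1}=1$. The cell of $t_r$ is $[t_r,t_{r+1})$, and $\fl vt=t_r$ for $v$ in this cell. The shortfall and the rent of $t$ at $x$ are
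\[
L(t;x)=\int(v-\fl vt)\,dx(v),\qquad
W(t;x)=c\int\big(\min\{v,t_k/c\}-t_k\big)^+dx(v).
\]
A list is optimal at $x$ if it attains $L_m(x)=\min_tL(t;x)$.
\end{definition}

The minimum exists because the revenue $\int\fl vt\,dx=\sum_r(t_r-t_{r-1})F_x(t_r)$ is upper semicontinuous on $\{0\le t_1\le\dots\le t_m\le1\}$. In this pricing problem each consumer pays the highest listed price that he can afford, and only consumers above the top price keep any surplus.

\begin{proposition}\label{prop:reduction}
Fix a posterior $x$.
\begin{enumerate}
\item For every list $t$, some sender strategy sells to each type $v$ with probability $\fl vt$ and gives the users $W(t;x)$.
\item Every best response gives the sender $\int v\,dx-L_m(x)$. It gives the users at most $W(t;x)$, for some optimal list $t$ in which the cell of every price has positive mass.
\end{enumerate}
\end{proposition}

\begin{proof}
The rank $q=\mu([\omega,1])$ is uniform on $[0,1]$, and type $v$ likes the product exactly when $q\le cv$, up to a null set. If message $a$ is sent with probability $p_a(q)$, put
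\[
P_a=\int_0^1p_a,\qquad G_a(v)=\frac1c\int_0^{cv}p_a.
\]
Then $\sum_aG_a(v)=v$. Ignore messages with $P_a=0$. Type $v$ accepts $a$ if and only if $G_a(v)\ge P_a$, and his utility is $c\sum_a(G_a(v)-P_a)^+$.

For part 1, partition $(ct_k,t_k]$ into intervals of lengths $(1-c)(t_r-t_{r-1})$, for $r=1,\dots,k$. Send message $r$ on the $r$th interval and on $(ct_{r-1},ct_r]$. Send message $0$ on $(t_k,1]$. Then $P_r=t_r-t_{r-1}$, message $r$ is accepted exactly by the types $v\ge t_r$, and nobody accepts message $0$. Types up to $t_k$ get zero, and a higher type gets $\min\{cv,t_k\}-ct_k$.

For part 2, take any strategy. Each $G_a$ is continuous and nondecreasing. If every message were accepted by some type, the largest of these types would accept them all, giving $1=\sum_aP_a\le v$. So at most $m$ messages are ever accepted. Their least accepting types form a list $t$. The purchase probability $\pi(v)$ is constant on each cell, and $\pi(t_r)\le\sum_aG_a(t_r)=t_r$.

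By part 1, a best response must therefore have $t$ optimal and $\pi(t_r)=t_r$ on every cell of positive mass. Delete the prices with null cells, which leaves the shortfall unchanged, and let $t_k$ be the top remaining price. Type $t_k$ gets at most $c(t_k-\pi(t_k))=0$, so all lower types get zero. Almost every higher type buys with probability $t_k$, and so gets at most $\min\{cv,t_k\}-ct_k$.
\end{proof}

A sender who learns the type earns $\int v\,dx^*$, so $L_m(x^*)$ is the value of the data to her. Since $W\le cL$ and $L_m$ is concave, the user utility of any outcome is at most
\begin{equation}\label{eq:benchmark}
c\,\E_{x\sim\sigma}L_m(x)\le c\,L_m(x^*)=:B_m.
\end{equation}
This is the benchmark. It is attained when no surplus is lost and the sender gains nothing from the data.

The platform's difficulty is that a sender who leaves rent above her top price is tempted to move one of her prices there. The next lemma records what it takes to deter her.

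\begin{lemma}\label{lem:exchange}
Let $t$ be optimal at a posterior $x$ with $L_m(x)>0$. Then $t$ has $m$ prices. Put
\begin{gather*}
d_r=t_r-t_{r-1},\qquad x_r=x([t_r,t_{r+1})),\qquad w_r(s)=x([t_r+s,t_{r+1})),\\
\gamma=\sup_{v>t_m}(v-t_m)F_x(v),\qquad \bar\gamma=\min_{1\le r\le m}d_rx_r.
\end{gather*}
Then the following hold.
\begin{enumerate}
\item $\gamma\le\bar\gamma\le m^{-2}$.
\item $s\,w_r(s)\le\bar\gamma$, for $0\le r\le m$ and $0<s<d_{r+1}$.
\item $(d_r+s)w_r(s)\le d_rx_r+(d_{r+1}-s)x_{r+1}-\gamma$, for $1\le r<m$ and $0<s<d_{r+1}$.
\end{enumerate}
\end{lemma}

In the same notation,
\begin{equation}\label{eq:rent}
\frac{W(t;x)}c\le\int_{t_m}^1F_x\le\int_0^1\min\{1,\gamma/s\}\,ds\le\frac1{m^2}+2\gamma\ln m.
\end{equation}
Together with part 1 of the lemma, this gives a bound that holds for all $m$.

\begin{corollary}
For every prior, $U_m\le c(1+2\ln m)/m^2$.
\end{corollary}

\subsection{Finitely Many User Types}

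Let the type set be $V=\{v_1<\dots<v_n\}$, and put $\Delta_j=v_j-v_{j-1}$, with $v_0=0$. We say that $V$ has \emph{bounded spread} if $cv_n\le v_1$. The cap $t_k/c$ in the rent then never binds for lists contained in $V$. The computation of user utilities in \cite{amt} uses this condition implicitly.

\begin{theorem}\label{thm:finite}
Fix $c$ and $m$, and consider finite type sets $V$ of bounded spread.
\begin{enumerate}
\item $U_m=B_m$ for every prior on $V$ if and only if $m=1$ or $|V|\le m+1$.
\item $U_m\ge B_m/(m+1)$ for every such $V$ and every prior.
\item For some such $V$ and some prior, $B_m>0$ and $U_m\le11B_m/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lists in Proposition \ref{prop:reduction}(2) lie in the support of $x$, since otherwise raising a price would be profitable. Merging the posteriors that use the same list shows that $U_m$ is the value of a finite linear program. In particular, it is attained with finitely many segments.

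For a set $C=\{u_1<\dots<u_{m+1}\}\subseteq V$, let the segment $y^C$ give mass $1/(u_r-u_{r-1})$ to $u_r$, where $u_0=0$. A list inside $C$ omits some type, and so has shortfall at least $1$. The list $\{u_1,\dots,u_m\}$ has shortfall exactly $1$. It is therefore optimal, and its rent is $c$.

\emph{Part 1.} For $m=1$, Proposition \ref{prop:reduction} gives the usual monopoly problem. \cite{bbm} prove that every finite market has a segmentation in which all consumers buy and the monopolist earns her uniform-price profit. Hence $U_1=B_1$. If $n\le m$, then $U_m=B_m=0$. If $n=m+1$, then $L_m(x^*)=\min_j\Delta_jx^*(v_j)$, and the segment $L_m(x^*)y^V\le x^*$ attains the benchmark.

Now let $m\ge2$ and $n\ge m+2$. By giving the other types zero mass, we may assume $n=m+2$. Take $x^*(v_j)\propto1/\Delta_j$. A list obtained by omitting two types from $V$ is optimal at $x^*$ exactly when these types are not adjacent.

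Suppose that $U_m=B_m$. Equality in \eqref{eq:benchmark} forces all these lists to be optimal in every segment $x$. Write $y_j=\Delta_jx(v_j)$. Comparing the omitted pairs $\{1,j\}$, for $j\ge3$, and $\{2,4\}$ gives
\[
y_1=y_2,\qquad y_3=\dots=y_n,\qquad L_m(x)=y_1+y_3>0.
\]
If $y_1$ or $y_3$ vanished, then $x$ would have at most $m$ atoms and $L_m(x)$ would be zero. So $x$ has full support. Equality also requires $W=cL$, so the list used at $x$ has no shortfall below its top price. It must be $\{v_1,\dots,v_m\}$. This list is then optimal in every segment, and hence at $x^*$. But it omits two adjacent types, a contradiction.

\emph{Part 2.} Maximize $\sum_C\sigma_C$ subject to $\sigma_C\ge0$ and $\sum_C\sigma_Cy^C\le x^*$. By duality, there is $\lambda\in\mathbb R^n_+$ such that $\lambda\cdot y^C\ge1$ for all $C$, and $U_m\ge c\,\lambda\cdot x^*$.

Scan the types upwards. Select $v_j$ if it exceeds the last selected type (or $0$, if there is none) by more than $(m+1)\lambda_j$. If $m+1$ types were selected, the first $m+1$ would form a set $C$ with $\lambda\cdot y^C<1$. So the selected types form a list, whose shortfall is at most $(m+1)\lambda\cdot x^*$. Thus $B_m\le(m+1)U_m$.

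\emph{Part 3.} For $m\le11$ this follows from $U_m\le B_m$. Otherwise, choose an integer $k\in[m/6,m/4]$ and a number $N\ge\max\{22,1/(1-c)\}$. Let $n=m+k$, $\Delta_j=N^{-j}$ and $x^*(v_j)=\kappa N^j$, where $\kappa$ normalizes. The spread is bounded. Every list inside $V$ omits at least $k$ types, so $B_m\ge ck\kappa$.

Consider a posterior $x$ and an optimal list inside $V$ with positive rent and top price $v_i$. In the notation of Lemma \ref{lem:exchange}, the rent is at most
\[
c(v_n-v_i)F_x(v_{i+1})\le\tfrac{22}{21}\,c\,\Delta_{i+1}F_x(v_{i+1})\le\tfrac{22}{21}\,c\gamma.
\]
At least $m-2k$ prices $v_j$ are not adjacent to an omitted type. Each of them satisfies $\Delta_jx(v_j)\ge\gamma$, by Lemma \ref{lem:exchange}(1). Hence $(m-2k)\gamma\le\sum_j\Delta_jx(v_j)$, and the right side has mean $n\kappa$. It follows that
\[
\frac{U_m}{B_m}\le\frac{22}{21}\cdot\frac{m+k}{k(m-2k)}\le\frac{11}m,
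\]
because $(1+s)/(s(1-2s))\le21/2$ for $s\in[1/6,2/7]$.
\end{proof}

\subsection{Beyond Quality Thresholds}

We briefly turn to the other environment of \cite{amt}. The states are $\omega_0,\dots,\omega_k$. Buying yields $-1$ in $\omega_0$, and a nonnegative, type-dependent utility in every other state. The benchmark $B_m$ is now the sender's utility under full revelation minus her utility under no information. A message that pools several good states acts as a bundle, and the mass of $\omega_0$ mixed into it acts as a price.

\begin{theorem}\label{thm:states}
For every $\epsilon\in(0,1]$, this environment has an instance with ten states and five equally likely types in which $B_m\ge1/500$ and $U_m\le\epsilon$ for all $m\ge5$.
\end{theorem}

\begin{proof}
Give each of $\omega_1,\dots,\omega_9$ probability $\epsilon/100$. Type $j$ gets $T_{lj}/\epsilon$ from buying in $\omega_l$, where
\[
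\begin{array}{lll}
T_1=(1,4,4,4,4),&T_4=(0,5,5,1,5),&T_7=(0,6,0,6,0),\\
T_2=(7,1,7,7,7),&T_5=(0,5,5,5,1),&T_8=(0,6,0,0,6),\\
T_3=(0,5,1,5,5),&T_6=(0,6,6,0,0),&T_9=(21,0,6,6,6).
\end{array}
\]
We multiply all state masses and expected utilities by $100$.

Suppose that a message is sent with probability $b_l$ in $\omega_l$, and contains mass $p$ of $\omega_0$. Put $w=\sum_lb_lT_l$. Type $j$ accepts it if and only if $w_j\ge p$. He then gains the rent $w_j-p$, and the sender gains $p+\epsilon\sum_lb_l$.

Let $R_j$ be the total rent of type $j$, and let $D_j$ be the sum of $w_j$ over the messages that he rejects. A sender who knows $j$ earns $9\epsilon+\sum_lT_{lj}$. Under any strategy, her earnings from $j$ fall short of this by an amount between $R_j+D_j$ and $R_j+D_j+9\epsilon$.

\emph{Step 1: every strategy satisfies $\sum_j(6D_j+5R_j)\ge6$.} Let $\phi(w)=w_3+w_4+w_5-2w_1-w_2$. This equals $6$ on $T_1,\dots,T_5$, equals $0$ on $T_6,T_7,T_8$, and equals $-24$ on $T_9$. So its sum over all messages is $6$. It suffices to show that each message contributes at least $\phi(w)$ to $\sum_j(6D_j+5R_j)$.
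\begin{itemize}
\item If everyone accepts, then $\phi(w)=\phi(w-p\mathbf 1)$ is at most the total rent.
\item If some $j\ge2$ rejects, then $\phi(w)\le6w_j$, since this inequality holds for every $T_l$.
\item If only type $1$ rejects, the rent of type $2$ is at least $w_2-(w_3+w_4+w_5)/3$. The contribution is therefore at least $6w_1+5w_2-\frac53(w_3+w_4+w_5)$. On $T_1,\dots,T_9$, this expression equals $6,12,\frac{20}3,\frac{20}3,\frac{20}3,20,20,20,96$. So it is at least $\phi(w)$.
\end{itemize}

\emph{Step 2: for each $i$, a strategy with six messages has $D_i=1$, all other $D_j$ zero, and no rent.} The first message is sent in $\omega_i$, with $p=\max_jT_{ij}$. It has $w_i=1$, and $w_j\in\{0,p\}$ for $j\ne i$.

For $j=3,4,5$, put $k_j=1+T_{ij}-T_{i1}\in[1,6]$. The second message is sent in the other four of $\omega_1,\dots,\omega_5$, in $\omega_9$, and with probability $k_j/6$ in $\omega_{j+3}$. Since $T_1+\dots+T_5+T_9=(29,20,28,28,28)$, it has $w_1=w_3=w_4=w_5=29-T_{i1}$. Since $\phi(w)=0$, the coordinate $w_2$ has the same value, which we take as $p$.

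Three more messages carry the rest of each $\omega_{j+3}$, with $p=6-k_j$. Their coordinates all lie in $\{0,p\}$. So far we have used at most $51$ units of $\omega_0$, whose mass is at least $91$. The last message carries the remainder.

\emph{Step 3.} Take a best response at a posterior $x=(x_1,\dots,x_5)$. Steps 1 and 2 give
\[
\min_jx_j+\frac16\sum_jx_jR_j\le\sum_jx_j(D_j+R_j)\le\min_jx_j+9\epsilon.
\]
So the users get at most $54\epsilon$ at every posterior, while the sender's shortfall at the uniform prior is at least $1/5$. Dividing by $100$ proves the theorem.
\end{proof}

\section{Large Message Spaces}\label{sec:large}

\subsection{Optimal Platform Policies: Two Universal Constants}

We return to the threshold model, with no restriction on the spread of types.

\begin{definition}
The sender's share in an outcome is her gain over receiving no information, divided by her gain from full revelation:
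\[
\alpha=1-\frac{\E_{x\sim\sigma}L_m(x)}{L_m(x^*)}.
\]
A sequence of outcomes, one for each $m$, is asymptotically optimal if its user utility is $(1-o(1))U_m$.
\end{definition}

In the binary solution of \cite{amt}, the users get the whole benchmark and the sender's share is zero. Both conclusions change when $m$ is large.

\begin{theorem}\label{thm:main}
Suppose that $x^*$ has a density $f$ on $(0,1)$ that is continuous almost everywhere, and let $Q=\big(\int_0^1\sqrt f\big)^2$.
\begin{enumerate}
\item As $m\to\infty$,
\[
U_m\sim2cQ\,\frac{\ln m}{m^2}\qquad\text{and}\qquad\frac{U_m}{B_m}\sim\frac{4\ln m}m.
\]
\item Along every asymptotically optimal sequence, the sender's shares satisfy
\[
\liminf_{m\to\infty}\alpha_m\ge3-4\ln2.
\]
\item Every number in $[3-4\ln2,1]$ is the limit of the sender's shares along some asymptotically optimal sequence.
\end{enumerate}
\end{theorem}

For example, under the uniform prior the optimal list is equally spaced, and $B_m=c/(2(m+1))$. Without disclosure, the users get at most $c/(2(m+1)^2)$, and this is attained for large $m$. The platform can multiply that utility by about $4\ln m$, and no more.

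\subsection{Proof of Theorem \ref{thm:main}}

The platform will fill each segment with $m$ groups of users, each just valuable enough to occupy one of the sender's prices. Every price can be made worth $\gamma\approx Q/m^2$. Above the top price, the platform places a tail in which an extra price would earn at most $\gamma$. The tail spans distances from order $m^{-2}$ to order $1$, and so carries a rent of about $2c\gamma\ln m$.

The second constant comes from asking how dispersed the groups can be. If they are too dispersed, the sender replaces two neighboring prices by one and moves the spare price into the tail.

We use three lemmas. The first contains standard facts from quantization.

\begin{lemma}\label{lem:approx}
Let $f$ be as in Theorem \ref{thm:main}, and let $0<\epsilon<Q$.
\begin{enumerate}
\item There is a continuous, strictly positive density $h$ on $[0,1]$ with $Q\le\int f/h\le Q+\epsilon$.
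\item There are disjoint nondegenerate closed intervals $J_1<\dots<J_{k+1}$ in $(0,1)$, and constants $f_i>0$ with $f\ge f_i$ on $J_i$, such that $A=\sum_{i\le k}|J_i|\sqrt{f_i}$ satisfies $Q-\epsilon\le A^2\le Q$.
\item $mL_m(x^*)\to Q/2$.
\end{enumerate}
\end{lemma}

The second bounds user utility by a linear function of the posterior. It also shows that posteriors that nearly attain this bound leave the sender a small shortfall.

\begin{lemma}\label{lem:upper}
There is an absolute constant $C$ with the following property. Fix a continuous, strictly positive density $h$ on $[0,1]$. For a posterior $x$ and a best response with user utility $u$, put $K=\int(1/h)\,dx$ and $z=m^2u/(2c\ln m)$. Then
\[
z\le(1+o(1))K,\qquad mL_m(x)\le(2\ln2-1+o(1))K+C\sqrt{K(K-z)^+},
\]
where the $o(1)$ terms depend only on $m$ and $h$.
\end{lemma}

The third provides the matching policies.

\begin{lemma}\label{lem:construct}
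Let $A$ be as in Lemma \ref{lem:approx}(2), and let $\lambda\in[0,2\ln2-1]$. There are outcomes with user utility $(2+o(1))cA^2\ln m/m^2$ and with $m\,\E_{x\sim\sigma}L_m(x)\to\lambda A^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $h$ from Lemma \ref{lem:approx}(1). In every outcome, $\E K=\int f/h\le Q+\epsilon$. Lemmas \ref{lem:upper} and \ref{lem:construct} give
\[
Q-\epsilon\le\liminf\frac{m^2U_m}{2c\ln m}\le\limsup\frac{m^2U_m}{2c\ln m}\le Q+\epsilon.
\]
Letting $\epsilon\to0$ and using Lemma \ref{lem:approx}(3) proves part 1.

Along an asymptotically optimal sequence we have $\E z\to Q$, and hence
\[
\E(K-z)^+=\E K-\E z+\E(z-K)^+\le\epsilon+o(1).
\]
Lemma \ref{lem:upper} and the Cauchy--Schwarz inequality now yield
\[
\limsup m\,\E L_m(x)\le(2\ln2-1)(Q+\epsilon)+C\sqrt{(Q+\epsilon)\epsilon}.
\]
Since $C$ does not depend on $h$, we may let $\epsilon\to0$. Dividing by $mL_m(x^*)\to Q/2$ gives $\liminf\alpha_m\ge1-2(2\ln2-1)$, which is part 2.

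For part 3, fix $\lambda$ and apply Lemma \ref{lem:construct}, letting $\epsilon$ tend to zero sufficiently slowly with $m$. The resulting sequence is asymptotically optimal, and $\alpha_m\to1-2\lambda$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The protection that a platform obtains from its data depends on the sender's language. In the threshold model, a richer language does more than transfer surplus to the sender. Under the assumptions of Theorem \ref{thm:main}, the surplus that she cannot capture alone has order $1/m$, yet only order $\ln m/m^2$ can be delivered to the users. A platform that acts for its users thus has a reason to limit the number of grades that sellers may use.

Several questions remain open. Theorem \ref{thm:main} determines the user-optimal edge of the limiting payoff region, but not the frontier for sender shares below $3-4\ln2$. We do not know the best constant in Theorem \ref{thm:finite}, or whether an exactly optimal policy can be computed in time polynomial in both $n$ and $m$. We also do not know the smallest number of states for which an example like that of Theorem \ref{thm:states} exists.

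\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:exchange}}

\begin{proof}
Adding the price $t_r+s$ raises revenue by $s\,w_r(s)$. Since the shortfall is positive, this gain is positive for some $r$ and $s$. So an optimal list has $m$ prices.

After such an addition, deleting $t_j$ costs at most $d_jx_j$. Optimality gives part 2, and its case $r=m$ gives $\gamma\le\bar\gamma$. By Cauchy--Schwarz, $m\sqrt{\bar\gamma}\le\sum_{r=1}^m\sqrt{d_rx_r}\le1$. This proves part 1.

For part 3, replace $t_r$ and $t_{r+1}$ by the single price $t_r+s$. Revenue falls by
\[
d_rx_r+(d_r+d_{r+1})x_{r+1}-(d_r+s)\big(w_r(s)+x_{r+1}\big).
\]
Adding a price $v>t_m$ then recovers at least $(v-t_m)F_x(v)$. So the displayed quantity is at least $\gamma$, which rearranges to part 3.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}

\begin{proof}
\emph{Part 1.} The lower bound holds for every $h$, by Cauchy--Schwarz. For $M>1$, let $g=\min\{M,\max\{1/M,\sqrt f\}\}$. Both $\int g$ and $\int f/g$ are at most $\sqrt Q+1/M$. Approximate $g$ almost everywhere by continuous functions with values in $[1/M,M]$, and normalize them. For large $M$, dominated convergence gives the required $h$.

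\emph{Part 2.} At every continuity point $v$, the infimum of $f$ over the dyadic interval containing $v$ increases to $f(v)$ as the partition is refined. By monotone convergence, there are nonnegative step functions below $f$ whose square roots have integrals arbitrarily close to $\sqrt Q$. Discard the zero steps, shrink the others slightly, and cut a short interval $J_{k+1}$ from the right end of the last one.

\emph{Part 3.} A list cuts $J_1,\dots,J_k$ into at most $m+k$ pieces. A piece of length $l$ in $J_i$ contributes at least $f_il^2/2$ to the shortfall. By Cauchy--Schwarz, $L_m(x^*)\ge A^2/(2(m+k))$.

Conversely, let $H(v)=\int_0^vh$, and take $t_r=H^{-1}((r-\xi)/m)$ with $\xi$ uniform on $(0,1)$. Then $m(H(v)-H(\fl vt))$ is at most the fractional part of $mH(v)+\xi$, which has mean $1/2$. By uniform continuity of $h$, we get $\E(v-\fl vt)\le(1+o(1))/(2mh(v))$, uniformly in $v$. Hence $mL_m(x^*)\le(Q+\epsilon)/2+o(1)$. Now let $\epsilon\to0$ in both bounds.
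\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

\begin{proof}
If $L_m(x)=0$, then $u=0$ and there is nothing to prove. Otherwise, take the list from Proposition \ref{prop:reduction}(2), and use the notation of Lemma \ref{lem:exchange}. Note that $K\ge1/\max h$. For $1\le r\le m$, define
\[
a_r=m\int_{t_{r-1}}^{t_r}h(v)\,dv,\qquad b_r=\frac mK\int_{[t_r,t_{r+1})}\frac{dx(v)}{h(v)},\qquad g=\frac{m^2\gamma}K.
\]
Then $\sum_ra_r\le m$ and $\sum_rb_r\le m$.

Call $r$ \emph{short} if $t_{r+1}-t_{r-1}\le m^{-1/2}$. All but at most $2\sqrt m$ indices are short. If $i$ and $j$ are short and $|i-j|\le1$, uniform continuity of $h$ gives
\begin{equation}\label{eq:scale}
d_ix_j=(1+o(1))\frac{Ka_ib_j}{m^2},\qquad\frac{d_i}{d_j}=(1+o(1))\frac{a_i}{a_j}.
\end{equation}

\emph{Step 1: the bound on $z$.} Some short $r$ has $a_r+b_r\le2+o(1)$. Therefore
\begin{equation}\label{eq:gamma}
\gamma\le\bar\gamma\le(1+o(1))K/m^2.
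\end{equation}
By \eqref{eq:rent}, $z\le(g+o(1))K\le(1+o(1))K$. Put $\eta=(1-g)^+$. We have also shown that $\eta\le(1-z/K)^++o(1)$ and $|1-g|\le\eta+o(1)$.

\emph{Step 2: if $\eta$ is small, most $a_r$ and $b_r$ are close to $1$.} For short $r$, Lemma \ref{lem:exchange}(1) and \eqref{eq:scale} give $a_rb_r\ge(1-o(1))g$. Hence
\[
\sqrt{a_r}+\sqrt{b_r}\ge2(a_rb_r)^{1/4}\ge2(1-\eta)-o(1).
\]
Expanding the squares, we obtain
\[
\sum_{r\text{ short}}\Big[(\sqrt{a_r}-1)^2+(\sqrt{b_r}-1)^2\Big]\le(4\eta+o(1))m.
\]
The same sum with $+1$ in place of $-1$ is at most $8m$. Put $e_r=|a_r-1|+|b_r-1|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:errors}
\sum_{r\text{ short}}e_r\le(6\sqrt\eta+o(1))m.
\end{equation}

\emph{Step 3: the shortfall in each cell.} Write $L_m(x)=\sum_{r=0}^m\Lambda_r$, where $\Lambda_r=\int_0^{d_{r+1}}w_r(s)\,ds$. By Lemma \ref{lem:exchange}(2), $w_r(s)\le\min\{x_r,\bar\gamma/s\}\le\sqrt{\bar\gamma x_r/s}$. Thus
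\begin{equation}\label{eq:crude}
\Lambda_r\le\frac{1+2\ln m}{m^2}\qquad\text{and}\qquad\Lambda_r\le2\sqrt{\bar\gamma\,d_{r+1}x_r}.
\end{equation}
Suppose that $r$ and $r+1$ are both short. We claim that, for an absolute constant $C'$,
\begin{equation}\label{eq:cell}
m^2\Lambda_r/K\le2\ln2-1+C'(e_r+e_{r+1}+\eta)+o(1).
\end{equation}
If $e_r+e_{r+1}\le1/2$, integrate Lemma \ref{lem:exchange}(3) with $s=yd_{r+1}$, and apply \eqref{eq:scale}:
\[
\frac{m^2\Lambda_r}K\le\int_0^1\frac{a_rb_r+(1-y)a_{r+1}b_{r+1}-g}{a_r/a_{r+1}+y}\,dy+o(1).
\]
The integral is a Lipschitz function of $(a_r,b_r,a_{r+1},b_{r+1},g)$ on $[\frac12,\frac32]^4\times[0,2]$. When all five arguments equal $1$, its value is $\int_0^1\frac{1-y}{1+y}\,dy=2\ln2-1$. This gives \eqref{eq:cell}.

If instead $e_r+e_{r+1}>1/2$, then \eqref{eq:scale}, \eqref{eq:gamma} and \eqref{eq:crude} give, for large $m$,
\[
m^2\Lambda_r/K\le(1+o(1))(a_{r+1}+b_r)\le6(e_r+e_{r+1}).
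\]
So \eqref{eq:cell} holds in this case too.

The remaining $O(\sqrt m)$ cells contribute $O(m^{-3/2}\ln m)=o(K/m)$, by \eqref{eq:crude}. Summing \eqref{eq:cell} and using \eqref{eq:errors}, we conclude that
\[
mL_m(x)/K\le2\ln2-1+13C'\sqrt\eta+o(1).
\]
The bound on $\eta$ from Step 1 completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:construct}}

\begin{proof}
Let $Z$ be a random variable in $[0,1)$ with
\[
\E Z=\lambda,\qquad\Pr(Z\ge s)\le\frac{1-s}{1+s}\quad\text{for }0\le s<1.
\]
It is obtained by mixing a point mass at $0$ with the law that attains equality, whose mean is $2\ln2-1$. Fix $b,\ell>0$ with $[b,b+3\ell]\subseteq J_{k+1}$ and $\ell\le(1/c-1)b$. Put
\[
M=\frac{f_{k+1}\ell}2,\qquad\gamma=\frac{A^2}{(m+3k)^2},\qquad\delta_i=\sqrt{\gamma/f_i}\quad(i\le k).
\]
Then $\sum_{i\le k}|J_i|/\delta_i=m+3k$. For large $m$, we have $\gamma/\ell\le M$, and there are integers $0\le n_i\le|J_i|/\delta_i-2$ with sum $m-1$.

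\emph{The segments.} For each $\xi\in[0,1)$, we define a segment $y_\xi$, a list $t$, and an auxiliary function $\beta\ge0$ on the types in the segment. There are three components.
\begin{itemize}
\item \emph{Groups.} For $i\le k$ and $1\le j\le n_i$, list the price $p=\min J_i+(j+\xi)\delta_i$. Include a group of mass $f_i\delta_i$, distributed as $p+\delta_iZ$. On this group, set $\beta=p-\delta_i$.
\item \emph{An atom.} List the top price $t_m=b+(1+\xi)\ell$. Include an atom of mass $\gamma/\ell$ there, with $\beta=t_m-\ell$.
\item \emph{A tail.} Include the measure on $(t_m,t_m+\ell]$ that gives mass $\min\{M,\gamma/s\}$ to $[t_m+s,t_m+\ell]$, for $0<s\le\ell$. On it, set $\beta=t_m$.
\end{itemize}

Average over uniform $\xi$. For each value of $Z$, the groups in $J_i$ average to density $f_i$ on a subinterval of $J_i$. The atom and the tail have total mass at most $2M$, and are translated uniformly over a distance $\ell$. They therefore average to a density of at most $f_{k+1}$, supported in $J_{k+1}$. So $\int_0^1y_\xi\,d\xi\le x^*$, and the segments define a platform policy. The fully revealed users contribute neither rent nor shortfall.

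\emph{Optimality of $t$.} Define
\[
\psi(a)=\int_{v\ge a}(a-\beta(v))^+\,dy_\xi(v).
\]
We claim that $\psi\le\gamma$. A type $v$ contributes only if $a\in(\beta(v),v]$, and this interval lies in the same $J_i$ as $v$.

Suppose that $a\in J_i$ with $i\le k$. Write $a=\min J_i+(j+\xi+s)\delta_i$, with $j$ an integer and $s\in[0,1)$. Only groups $j$ and $j+1$, if present, contribute. Hence
\[
\psi(a)\le f_i\delta_i^2\big[(1+s)\Pr(Z\ge s)+s\big]\le\gamma.
\]
Suppose that $a\in J_{k+1}$. If $a\le t_m$, only the atom contributes, and if $a>t_m$, only the tail does. Either contribution is at most $\gamma$. This proves the claim.

Every list $t'$ therefore satisfies
\[
\int\fl v{t'}\,dy_\xi\le\int\beta\,dy_\xi+\sum_{a\in t'}\psi(a)\le\int\beta\,dy_\xi+m\gamma.
\]
The list $t$ attains this bound: the atom and each of the $m-1$ groups contribute $\gamma$ to $\int(\fl vt-\beta)\,dy_\xi$, and the tail contributes zero. So the strategy of Proposition \ref{prop:reduction}(1) for $t$ is a best response.

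\emph{Utilities.} Since $t_m+\ell\le t_m/c$, we have
\[
W(t;y_\xi)=c\int_0^\ell\min\{M,\gamma/s\}\,ds=c\gamma\Big(1+\ln\frac{M\ell}\gamma\Big)=(2+o(1))\,cA^2\,\frac{\ln m}{m^2}.
\]
Each group has shortfall $f_i\delta_i^2\,\E Z=\lambda\gamma$. Hence
\[
L(t;y_\xi)=(m-1)\lambda\gamma+\frac{W(t;y_\xi)}c=\frac{\lambda A^2+o(1)}m.
\]
Neither quantity depends on $\xi$, so integrating over $\xi$ proves the lemma.
\end{proof}

\end{document}
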